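# VCG for Agents with Mixed DSL Strategies: The Welfare Cost of Randomized Sybil Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder with no beliefs about her rivals may play a DSL (distinguishable safety level) strategy, which compares two actions by their worst payoffs in the states where they differ. Gafni and Tennenholtz showed that such bidders lead the discrete VCG combinatorial auction to optimal welfare, even if each can bid under many identities. DSL has a pure and a mixed version, and their proof concerns the pure one. We ask what happens when bidders can randomize.

We assume monotone bids and valuations, and count tie-breaking as part of a bidder's uncertainty. Pure DSL strategies are efficient in this model. Mixed DSL strategies exist, and we determine their worst-case welfare exactly in terms of bundle size. Let $H_k=1+\frac12+\dots+\frac1k$.

- If an optimal allocation gives each bidder at most $k$ items, every mixed DSL profile attains at least $H_k/k$ of the optimal welfare in expectation.
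- The constant $H_k/k$ cannot be improved for any $k$, even for the best mixed DSL profile, and however fine the bid grid is.

If bidders are limited to $r\ge3$ identities and bundle sizes are unrestricted, the worst-case ratio lies between $1/r$ and $1/(r-1)$.

## 1 Introduction

Take a bidder in a combinatorial auction who can register under as many names as she likes, and who has no probabilistic model of her rivals. Gafni and Tennenholtz [8] propose that she plays a DSL strategy, and prove that VCG then maximizes welfare. They also define mixed DSL strategies, and show that mixing changes nothing in the discrete first-price auction. Their proof for VCG, however, compares only deterministic attacks. Randomization is the classical way to improve a worst case, so we ask: *does VCG stay efficient when DSL bidders can toss coins?*

It does not. A DSL bidder cares most about the states in which a truthful bid barely wins and earns one step of the bid grid. If she instead splits the contested bundle among $j$ identities, each indispensable, she earns $j$ steps. She can then give up the bundle with probability almost $1-1/j$ and still do better than the truth. She may also have a reason to give it up, since splitting one bundle can make it impossible to bid on another without overbidding.

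### 1.1 Randomization under Uncertainty

DSL is the discrimin criterion of Dubois and Fortemps [5]. In economics, essentially the same comparison is known as protective behavior, following Barberà and Dutta [2] and Barberà and Jackson [3]. Fiestras-Janeiro, Borm and van Megen [6] show that protective and prudent (leximin) behavior are equivalent for mixed strategies in finite games.

The closest comparison of pure and mixed play in VCG that we know is by Chiesa, Micali and Zhu [4]. Their bidders minimize regret, use one identity, and know their own values only up to an error $\delta$. Their welfare bound is weaker for mixed strategies than for pure ones, but both losses vanish with $\delta$. Our bidders know their values exactly, and the loss does not vanish with the grid step.

### 1.2 Sybil Attacks and the Welfare of VCG

VCG is not truthful when bidders can use false names [11], even with submodular valuations [10]. Under mild conditions, deterministic false-name-proof auctions of $m$ items guarantee only an $O(1/m)$ fraction of the optimal welfare [9]. Positive results for VCG restrict the valuations [1] or the prior [7].

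The theorem of [8] stands out because it gives optimal welfare for general valuations without a prior. To our knowledge, no welfare bound has been proved for its mixed version.

### 1.3 Our Results

Section 2 gives the model, including our assumptions of monotonicity and unknown tie-breaking. Section 3 proves that DSL strategies exist and recovers the theorem of [8] for pure strategies. It also shows that truthful bidding need not be DSL, which corrects a claim in [8].

Section 4 proves our main result: the worst-case welfare ratio of mixed DSL play, over auctions whose optimal bundles have at most $k$ items, is exactly $H_k/k$. This is $3/4$ for $k=2$ and $\Theta(\log k/k)$ in general. Appendix A treats a bounded number of identities. Three identities per bidder can already destroy almost half of the welfare.

## 2 Mixed DSL in VCG: Definitions

Let $M$ be a set of $m$ items. We measure money in steps of the bid grid.

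**Definition 2.1.** A *bid* is a monotone function $b:2^M\to\{0,1,2,\dots\}$ with $b(\emptyset)=0$. A *valuation* $v$ is such a function whose values are multiples of an integer $K\ge1$.

An *attack* is a finite nonempty vector of bids $(b_1,\dots,b_\eta)$, one for each identity. Its *aggregate* $B(S)$ is the maximum of $\sum_j b_j(S_j)$ over partitions of $S$ among the identities. We write $B_{-j}$ for the aggregate without identity $j$, which is zero if $\eta=1$.

An attack is *safe* if $B\le v$, and *exact on $S$* if $B(S)=v(S)$. A *mixed action* is a distribution over attacks. It is safe if every attack in its support is.

In [8], $K=2\cdot m!$. Our results hold for every $K$.

VCG chooses an allocation that maximizes the sum of bids, and charges each identity its Clarke payment. If $w$ is the aggregate of all rival bids, then giving our bidder $S$ costs the rivals $c(S)=w(M)-w(M\setminus S)$. Every monotone integer function $c$ with $c(\emptyset)=0$ arises in this way, from the single rival bid $w(S)=c(M)-c(M\setminus S)$.

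**Definition 2.2.** A *nature state* is such a function $c$ together with a linear order on the subsets of $M$. The bidder wins the set $S^*$ that comes first among the maximizers of $B-c$.

The definition of VCG in [8] does not fix a tie-breaking rule. The arguments there place a rival's bid strictly between two amounts, which on a grid may be adjacent. Leaving ties to nature serves the same purpose without leaving the grid.

For a set function $\psi$, put $U[\psi]=\max_S(\psi(S)-c(S))$. Each identity pays its bid on its share minus its marginal contribution to the sum of bids. The bidder's utility is therefore

$$u=v(S^*)-B(S^*)+\sum_j\big(U[B]-U[B_{-j}]\big).\tag{1}$$

Payments are nonnegative, so $u\le v(M)$. Truthful bidding earns $U[v]$. A safe attack earns at least $0$, and exactly $0$ when $U[v]=0$. For a mixed action, $u$ denotes expected utility.

**Definition 2.3** ([8]). Let $D$ be the set of states in which actions $x$ and $y$ give different utilities. We say that $y$ *beats* $x$ if $D\neq\emptyset$ and $\inf_D u(y)>\inf_D u(x)$. An attack is *pure DSL* if no attack beats it. A mixed action is *mixed DSL* if no mixed action beats it.

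Welfare is always measured with the true valuations, and OPT is its maximum.

## 3 Relations between Pure and Mixed DSL

### 3.1 Overbidding and Existence

An attack that overbids can be very profitable in some states. We first check that a mixture cannot use these gains to cover its losses.

**Lemma 3.1.** *A mixed action that is not safe has negative utility in some state. Hence truthful bidding beats it, and every pure or mixed DSL action is safe.*

*Proof.* Let $S$ be inclusion-minimal with $\Pr[B(S)>v(S)]>0$. If $B(S)$ is bounded on the support, let $\theta$ be its maximum. Otherwise let $\theta=m\,v(M)+1$. In both cases $\theta>v(S)$ and $\Pr[B(S)\ge\theta]>0$.

For large $C$, put $c(S')=v(S')$ for $S'\subsetneq S$, put $c(S)=\theta$, and put $c=C$ elsewhere. Rank $S$ first. An attack in the support with $B(M)<C$ falls into one of three cases.

- If $B(S)<\theta$, then $U[B]=0$ and the attack is exact on $S^*\subsetneq S$. It earns $0$.
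- If $B(S)=\theta$, it wins $S$ and earns $v(S)-\theta\le-1$.
- If $B(S)>\theta$, then $B(S)>m\,v(M)$. No partition into proper subsets attains this, so a single identity bids $B(S)$ on $S$. Only that identity has a positive marginal contribution, and (1) gives $u\le v(S)-\theta\le-1$.

The expected utility is thus at most $-\Pr[B(S)\ge\theta,\ B(M)<C]+v(M)\Pr[B(M)\ge C]$. This is negative for large $C$. ∎

The next proof is the usual leximin argument [5, 6, 8], applied after a reduction to a finite game.

**Lemma 3.2.** *Every valuation has a pure DSL action and a mixed DSL action.*

*Proof.* By Lemma 3.1, an unsafe action never beats a safe one. Safe attacks are composed of the finitely many bids $b\le v$. If a bid occurs more than $m+1$ times, deleting a copy does not change (1). Replacing $c$ by $\min(c,v(M)+1)$ does not change the utility of a safe attack either.

We may therefore assume finitely many attacks and finitely many states. The utility vectors of safe pure actions form a finite set, and those of safe mixed actions form a polytope. In either set, choose $x$ whose increasingly sorted vector is lexicographically largest.

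Suppose that $y$ from the same set beats $x$, and let $\theta=\min_D u(y)$. The entries of $y$ below $\theta$ form a proper sub-multiset of the entries of $x$ below $\theta$. This contradicts the choice of $x$. ∎

### 3.2 Pivotal Identities

Let a safe attack be exact on $S$, with $v(S)>0$. Identity $j$ is *pivotal for $S$* if $B_{-j}(S)<v(S)$. Let $\operatorname{piv}(S)$ be the number of pivotal identities, and put $\operatorname{piv}(S)=0$ if the attack is not exact on $S$. A pivotal identity bids a positive amount on its share in every partition attaining $B(S)$. In particular, $\operatorname{piv}(S)\le|S|$.

The *test state* of $S$ has $c=v(S)-1$ on nonempty subsets of $S$ and $c=v(M)+1$ on sets not contained in $S$. It ranks $\emptyset$ first. In this state $U[v]=1$, and by (1) every safe attack earns exactly $\operatorname{piv}(S)$.

The following comparison with the truth is the central idea of [8].

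**Lemma 3.3.** *A pure or mixed DSL action earns at least $1$ in every state with $U[v]\ge1$. Consequently $\mathbb E[\operatorname{piv}(S)]\ge1$ whenever $v(S)>0$, and the action is exact on a nonempty set $S$ with probability at least $1/|S|$.*

*Proof.* The action is safe, so it agrees with the truth when $U[v]=0$. Wherever they differ, the truth earns at least $1$. Since the truth does not beat the action, the first statement follows. Apply it to the test state of $S$ to get the rest. If $v(S)=0$, every safe attack is exact on $S$. ∎

A pure DSL attack is therefore exact on every set, which gives Theorem 4.2 of [8] in our model.

**Corollary 3.4** ([8]). *If all bidders play pure DSL actions, VCG attains OPT.*

### 3.3 Truthful Bidding

Claim 4.6 of [8] states that truthful bidding is DSL. With Clarke payments this fails, even among pure actions. Corollary 3.4 is unaffected, since Lemma 3.2 supplies existence.

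**Example 3.5.** Take two items, and a multiple $d\ge2$ of $K$. Each item is worth $2d$ and the pair is worth $3d$. Let $b_1=2d$ and $b_2=d$ on all nonempty sets. Then $B=v$, so ties play no role.

Since $B_{-1}\le v-d$ on nonempty sets, the attack earns at least $\min(U[v],2)$. It therefore earns at least $2$ wherever it differs from the truth. In the test state of the pair it earns $2$, while the truth earns $1$. So it beats the truth.

## 4 Main Result: The Welfare of VCG under Randomized Attacks

**Theorem 4.1.** *Let $k\ge2$. In the model of Section 2:*

1. *If some optimal allocation gives each bidder at most $k$ items, then every profile of mixed DSL actions has expected welfare at least $\frac{H_k}{k}\,\mathrm{OPT}$.*
2. *For every $\rho>0$ there is such an auction, with a number of items polynomial in $k$ and $1/\rho$, in which every profile of mixed DSL actions has expected welfare at most $\big(\frac{H_k}{k}+\rho\big)\mathrm{OPT}$.*

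*Both bounds hold however the ties in the realized auction are resolved.*

*Proof.* Part 1 follows from Lemma 3.3 by induction on bundle size. For part 2 we build a valuation with many *gadgets*, which are sets that can be split among several identities. We exhibit a mixed action that does slightly better than the truth on all of them, so every mixed DSL action must do as well. We then show that an attack can split only one gadget, and that a full split limits its bids on all items outside the gadgets. Finally, we place many such bidders in one auction.

### The guarantee

**Claim 4.2.** *A mixed DSL action satisfies $\mathbb E[B(S)]\ge\frac{H_q}{q}\,v(S)$ for every set $S$ of size $q\ge1$.*

*Proof.* We use induction on $q$. Let $\pi$ be the probability of being exact on $S$. If $\pi=1$ we are done. By Lemma 3.3 this covers $q=1$, and it also covers $v(S)=0$.

Otherwise, Lemma 3.3 gives an attack in the support with $\operatorname{piv}(S)\ge1/\pi>1$. Take a partition attaining $B(S)=v(S)$ for this attack. By averaging, some nonempty share, with $d$ items, receives a bid of at most $\frac dq v(S)$. Let $S'$ be $S$ without this share. The attack is safe, and the partition has at least $1/\pi$ nonempty shares. Hence $d<q$ and

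$$v(S')\ge\frac{q-d}{q}\,v(S),\qquad \pi\ge\frac1{q-d+1}.$$

Every attack in the support has $B(S)\ge B(S')$. Those exact on $S$ have $B(S)-B(S')\ge v(S)-v(S')$. By induction,

$$\mathbb E[B(S)]\ge\frac{H_{q-d}}{q-d}\,v(S')+\frac{v(S)-v(S')}{q-d+1}.$$

The right side increases with $v(S')$. It is therefore at least $\frac{v(S)}q\big(H_{q-d}+\frac d{q-d+1}\big)\ge\frac{H_q}{q}v(S)$. ∎

Let $(O_i)$ be an optimal allocation with $|O_i|\le k$. All attacks are safe, so the welfare is at least the sum of winning bids, which is at least $\sum_iB_i(O_i)$. Since $H_q/q$ decreases with $q$, part 1 follows.

### The valuation

We keep the parameters general for use in Appendix A. Let $\rho\in(0,1)$ be rational and let $s\ge2$ be an integer. Fix a finite list of gadgets $g$, each with integers $1\le\sigma_g<s$ and $n_g\ge\max(\sigma_g,2)$. Define $\lambda$ by

$$\frac1\lambda=\frac1s+\sum_g\frac1{n_g}.$$

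We require

$$1<\lambda\le2,\qquad\frac1s+\sum_{g:\ \sigma_g\ge t}\frac1{n_g}\ge\frac1t\quad\text{for }2\le t<s.\tag{2}$$

Take an integer $\kappa\ge s$ with $\kappa>2\sigma_gn_g$ for all $g$. Take rationals $\mu_1>\dots>\mu_\kappa>0$ with $\mu_1\le(1+\rho)\mu_\kappa$. Put

$$f(t)=\sum_{\ell\le\min(t,\kappa)}\mu_\ell,\qquad F=f(\kappa),\qquad\Delta_g=\frac{F-f(\sigma_g)}{n_g-1},\qquad p=\rho\mu_\kappa.$$

Scale these amounts by a common factor so that all are multiples of $2K$. The choice of $\kappa$ gives $F>n_gf(\sigma_g)$, so $\Delta_g>f(\sigma_g)$. Therefore

$$F+\Delta_g=n_g\Delta_g+f(\sigma_g)<(n_g+1)\Delta_g.\tag{3}$$

Gadget $g$ is a set $Z_g$ made of $n_g$ *blocks* of $\kappa$ items each. There is also a set $T$ of at most $\kappa$ *private* items. The blocks and $T$ are pairwise disjoint. Write

$$G=\bigcup_gZ_g,\qquad P=G\cup T,\qquad X=M\setminus G,$$

where $M$ is any item set containing $P$. Define

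$$v(S)=\max\Big(\{f(|S\cap P|)\}\cup\{F+\Delta_g: Z_g\subseteq S\}\Big).$$

A set that contains no gadget is worth at most $F$.

### A reference action

The attack $a_g$ has $n_g$ identities. Let $\nu_\ell=\mu_\ell$ for $\ell\le\sigma_g$, and $\nu_\ell=0$ otherwise. Identity $\ell$ bids $\nu_\ell+\Delta_g$ on sets containing the $\ell$-th block of $Z_g$, and $\nu_\ell$ on other sets meeting $P$.

The attack $a_*$ has $s$ identities, and we put $\sigma_*=s$. Identity $\ell<s$ bids $\mu_\ell$ on sets meeting $P$. Identity $s$ bids $f(s-1+|S\cap P|)-f(s-1)$ on $S$.

All unspecified bids are zero. The *reference action* $y$ plays $a_g$ with probability $\lambda/n_g$ and $a_*$ with probability $\lambda/s$.

**Claim 4.3.** *Let $a$ be one of these attacks, with parameter $\sigma$.*

1. *The attack is safe. If $a=a_g$, it is exact on $Z_g$ and on subsets of $P$ with at most $\sigma_g$ items. If $a=a_*$, it is exact on subsets of $P$ with at most $\kappa$ items.*
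2. *$B_{-\ell}\le F$ for every identity $\ell$.*
3. *If $\ell\le\sigma$ and $|S\cap P|\ge\ell$, then $B_{-\ell}(S)<v(S)$.*

*Proof.* Consider a partition of $S$. First suppose that $a=a_*$, or that no identity receives its block. The bids then add up to a sum of at most $|S\cap P|$ distinct numbers $\mu_i$, which is at most $f(|S\cap P|)$. If an identity $\ell\le\min(\sigma,|S\cap P|)$ is absent, then $\mu_\ell$ is missing and the inequality is strict.

Next suppose that between $1$ and $n_g-1$ identities receive their blocks. Then $v(S)\ge F$, and the bids add up to at most $(n_g-1)\Delta_g+f(\sigma_g)=F$. If an identity $\ell\le\sigma_g$ is absent, they add up to at most $F-\mu_\ell$.

If all identities receive their blocks, then $S\supseteq Z_g$ and the sum is $F+\Delta_g$ by (3).

For exactness on a subset of $P$, give one item to each of the identities $1,2,\dots$ in turn. In $a_*$, give any remaining items to identity $s$. ∎

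**Claim 4.4.** *Every mixed DSL action satisfies $\mathbb E[\operatorname{piv}(S)]\ge\lambda$ whenever $v(S)>\mu_1$.*

*Proof.* Fix a state with $U=U[v]\ge1$. Call $S$ *demanded* if $v(S)-c(S)=U$. Since $c$ is monotone, a subset of a demanded set with the same value is also demanded.

A safe attack that is exact on some demanded set has $U[B]=U$. By (1), it then earns at least $1$ for each identity $\ell$ such that $B_{-\ell}<v$ on all demanded sets. Let $t\ge1$ be the minimum of $|S\cap P|$ over demanded sets.

*Case 1: $t>\kappa$.* A demanded set of value $F$ would contain a demanded set of $\kappa$ items. So all demanded sets are worth more than $F$, and some $Z_g$ is demanded. By Claim 4.3(2), $a_g$ earns at least $n_g$. Hence $y$ earns at least $\lambda$.

*Case 2: $2\le t\le\kappa$.* Some $t$-item subset of $P$ is demanded, and we apply Claim 4.3(3). If $t\ge s$, then $a_*$ earns at least $s$. If $t<s$, then $a_*$ and all $a_g$ with $\sigma_g\ge t$ earn at least $t$, and by (2) their total probability is at least $\lambda/t$. In both cases $y$ earns at least $\lambda$.

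*Case 3: $t=1$.* A singleton is demanded, and every reference attack is exact on it. All amounts in $v$ and in the reference attacks are even, so Claim 4.3(3) gives $U[B_{-1}]\le\max(U-2,0)$. Hence $y$ earns at least $\min(U,2)$.

Thus $y$ earns at least $\lambda$ except in two kinds of states: those with $U[v]=0$, and those with $U[v]=1$ and a demanded singleton.

Let $x$ be mixed DSL. In states of the first kind, $x$ and $y$ both earn $0$. In states of the second kind, both earn at least $1$, and both are almost surely exact on the singleton (for $x$, use Lemma 3.3). A safe attack that is exact on this singleton has $U[B]=1$ and is exact on $S^*$. At most one of its identities has a positive marginal contribution. So $x$ and $y$ both earn exactly $1$.

It follows that $y$ earns at least $\lambda$ wherever it differs from $x$. Since $y$ does not beat $x$, the action $x$ earns at least $\lambda$ wherever $y$ does. If $v(S)>\mu_1$, no singleton is demanded in the test state of $S$, and the claim follows. ∎

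### What a single attack can do

The *key sets* are the gadgets $Z_g$, together with $T$ if $|T|=\kappa$.

**Claim 4.5.** *Every safe attack satisfies the following.*

1. *$\operatorname{piv}(Z_g)\le n_g$, and equality implies $B(X)\le f(\sigma_g)$.*
2. *If $Z\ne Z'$ are key sets and $\operatorname{piv}(Z)\ge2$, then $\operatorname{piv}(Z')=0$.*

*Proof.* (1) Assume $\operatorname{piv}(Z_g)\ge2$, and fix a partition attaining $F+\Delta_g$. Let $I$ be the set of identities whose bids $\gamma_j$ on their shares are positive. It contains all pivotal identities.

For $j\in I$, the other shares together with $X$ contain no gadget. Giving $X$ to $j$ in place of its share, safety yields

$$b_j(X)+(F+\Delta_g-\gamma_j)\le F,\qquad\text{that is,}\qquad b_j(X)\le\gamma_j-\Delta_g.$$

In particular $\gamma_j\ge\Delta_g$, so (3) gives $|I|\le n_g$. For $j\notin I$ we have $b_j(X)=0$, because $v(Z_g\cup X)=v(Z_g)$. If $\operatorname{piv}(Z_g)=n_g$, then $|I|=n_g$ and

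$$B(X)\le\sum_jb_j(X)\le F+\Delta_g-n_g\Delta_g=f(\sigma_g).$$

(2) Suppose the attack is exact on both sets, and fix partitions attaining their values. Let $I$ and $I'$ be the identities with positive bids in the two partitions. Then $|I|\ge2$.

If $|I'|=1$, pick $j\in I\setminus I'$. Its share is a proper subset of $Z$. Adding this share to $Z'$ raises the aggregate bid but not the value, which contradicts safety.

If $|I'|\ge2$, choose a set $J$ of identities that meets both $I$ and $I'$ and contains neither. A common member will do if there is one, and otherwise one member of each. Form one bundle from the $Z$-shares of $I\cap J$ and the $Z'$-shares of $I'\setminus J$. Form another from the $Z$-shares of $I\setminus J$ and the $Z'$-shares of $I'\cap J$.

No identity is used twice in a bundle, so the two aggregate bids add up to at least $v(Z)+v(Z')>2F$. But neither bundle contains a gadget, so each is worth at most $F$. This again contradicts safety. ∎

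### The auction

Low bids alone do not imply low welfare, since a bidder might win a valuable set on which she bid little. The next quantity controls how many items she wins.

Order $T$, and let $T_t$ consist of its first $t$ items. For a safe attack, let $\tau\in\{0,\dots,|T|\}$ be the largest $t$ such that the attack is exact on $T_t$. Put

$$\varphi=\tau+\frac{B(X)-f(\tau)}p.$$

**Claim 4.6.** *Suppose that $\mathbb E[\varphi]\le\Phi$ for every $M\supseteq P$ and every mixed DSL action for $v$. Then there is an auction with optimal bundles of at most $|T|$ items, in which every mixed DSL profile has expected welfare at most $\big((1+\rho)\Phi/|T|+2\rho\big)\mathrm{OPT}$.*

*Proof.* Take $N=\lceil2F|G|/(\rho\mu_\kappa)\rceil$ *main bidders* with valuation $v$. They share the gadgets, and each has her own copy of $T$. For every item, add a *local bidder* who values only that item. Her value is $2F$ for an item of $G$, and $p$ for a private item. By Lemmas 3.1 and 3.3, the aggregate bid of a local bidder almost surely equals her valuation.

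Since $2F>v(M)$, the items of $G$ go to their local bidders, both in VCG and in the optimum. Since $p<\mu_\kappa$, the optimum gives each main bidder her copy of $T$. So optimal bundles have at most $|T|$ items, and $\mathrm{OPT}\ge N|T|\mu_\kappa$.

Let $Y$ be the number of private items that VCG does not give to their local bidders. Apart from the bids on $G$, the winning bids add up to at most $\sum_iB_i(X)+p(N|T|-Y)$, where $i$ ranges over the main bidders.

VCG could instead give main bidder $i$ her first $\tau_i$ private items, and give the rest to the local bidders. This yields $\sum_if(\tau_i)+p(N|T|-\sum_i\tau_i)$. Comparing the two sums gives $Y\le\sum_i\varphi_i$.

The welfare is at most $2F|G|+Np|T|+\mu_1Y$. Take expectations and divide by $N|T|\mu_\kappa$. ∎

### The parameters

Let $|T|=k$. Take an integer $h\ge k^2$ and put $s=h^3$. Use

- $h$ gadgets with $(\sigma_g,n_g)=(1,\,2h+1)$, and
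- one gadget with $(\sigma_g,n_g)=(\sigma,\,\sigma(\sigma+1))$ for each $2\le\sigma<s$.

The sum in (2) telescopes to exactly $1/t$, and $1/\lambda=1-\frac1{4h+2}$. So (2) holds.

**Claim 4.7.** *There is $\delta=O(1/h)$, with an absolute constant, such that every mixed DSL action satisfies*

$$\Pr[B(X)>f(t-1)]\le\frac1t+\delta\qquad\text{for }1\le t\le k.$$

*Proof.* Let $\Psi=\sum_g\operatorname{piv}(Z_g)/n_g$. If some gadget has at least two pivotal identities, then Claim 4.5 shows that $\Psi$ has one nonzero term and $\Psi\le1$. Otherwise $\Psi\le\sum_g1/n_g<1/\lambda$. So $\Psi\le1$ always, while Claim 4.4 gives $\mathbb E[\Psi]\ge1-\lambda/s$.

Let $A$ be the event that $0<\operatorname{piv}(Z_g)<n_g$ for some $g$ with $\sigma_g<k$. These gadgets have $n_g\le4h+2$, so in both of the above cases $A$ implies $\Psi\le1-\frac1{4h+2}$. By Markov's inequality,

$$\Pr[A]\le\frac{(4h+2)\lambda}{s}=O(1/h^2).$$

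Claims 4.4 and 4.5 give $\Pr[\operatorname{piv}(Z_g)>0]\ge\lambda/n_g$. Hence, for $\sigma_g<k$,

$$\Pr[\operatorname{piv}(Z_g)=n_g]\ge\lambda/n_g-\Pr[A].$$

These events are disjoint by Claim 4.5(2), and there are at most $2h$ of them. Fix $2\le t\le k$. By Claim 4.5(1), each such event with $\sigma_g<t$ implies $B(X)\le f(t-1)$. Moreover $\sum_{g:\,\sigma_g<t}\lambda/n_g=1-\lambda/t$. The claim therefore holds with $\delta=\lambda-1+2h\Pr[A]$, which is $O(1/h)$ uniformly over the actions. The case $t=1$ is trivial. ∎

We now bound $\mathbb E[\varphi]$. Since $B(X)\le v(X)=f(k)$, Claim 4.7 gives

$$\mathbb E[B(X)]\le\sum_{t\le k}\mu_t\Big(\frac1t+\delta\Big).$$

Lemma 3.3 gives $\Pr[\tau\ge t]\ge1/t$, so $\mathbb E[f(\tau)]\ge\sum_{t\le k}\mu_t/t$. Also, $\tau\ge t$ implies $B(X)>f(t-1)$, so $\mathbb E[\tau]\le H_k+k\delta$. Together,

$$\mathbb E[\varphi]\le H_k+k\delta+\frac{k\delta\mu_1}p\le H_k+\frac{3k\delta}\rho.$$

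Choose $h=O(k^2+\rho^{-2})$ so that $\delta\le\rho^2$. Claim 4.6 then gives a welfare ratio of at most $H_k/k+9\rho$. With the smallest permitted $\kappa$, the numbers $s$, $\kappa$, $|G|$ and $N$ are all polynomial in $k$ and $1/\rho$. Rescaling $\rho$ proves part 2. ∎

Taking $k=m$ in part 1, and $\rho=1/k$ in part 2, gives bounds in terms of the number of items.

**Corollary 4.8.** *With $m$ items, every mixed DSL profile has expected welfare at least $\frac{H_m}{m}\mathrm{OPT}$. There is a constant $\alpha>0$ such that, for infinitely many $m$, some auction with $m$ items has expected welfare at most $m^{-\alpha}\,\mathrm{OPT}$ under every mixed DSL profile.*

## 5 Discussion and Future Directions

The efficiency of VCG under DSL rests on the fact that a deterministic attack cannot make up for losing a bundle that the truth would win. A lottery can make up for it, because VCG rewards each pivotal identity separately. In the auctions of Theorem 4.1(2), pure DSL play is optimal while every mixed DSL profile is far from optimal. Choosing among mixed DSL actions, for example by leximin, therefore does not help.

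Several questions remain open.

- Our bound is exact in the bundle size. What is the correct exponent in terms of $m$?
- The valuation in Section 4 is not subadditive. Does mixed DSL play guarantee a constant fraction of the welfare for subadditive or submodular valuations?
- We leave ties to nature. What happens, for pure and for mixed DSL, under a fixed and publicly known tie-breaking rule?
- Appendix A guarantees half of the welfare with two identities per bidder. Is that tight?

## References

[1] C. Alkalay-Houlihan and A. Vetta. False-name bidding and economic efficiency in combinatorial auctions. *AAAI*, 2014.

[2] S. Barberà and B. Dutta. Implementability via protective equilibria. *Journal of Mathematical Economics* 10, 1982.

[3] S. Barberà and M. Jackson. Maximin, leximin, and the protective criterion: characterizations and comparisons. *Journal of Economic Theory* 46, 1988.

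[4] A. Chiesa, S. Micali and Z. A. Zhu. Knightian robustness from regret minimization. arXiv:1403.6409, 2014.

[5] D. Dubois and P. Fortemps. Computing improved optimal solutions to max–min flexible constraint satisfaction problems. *European Journal of Operational Research* 118, 1999.

[6] G. Fiestras-Janeiro, P. Borm and F. van Megen. Protective and prudent behaviour in games. *Journal of Economic Theory* 78, 1998.

[7] Y. Gafni, R. Lavi and M. Tennenholtz. VCG under Sybil (false-name) attacks: a Bayesian analysis. *AAAI*, 2020.

[8] Y. Gafni and M. Tennenholtz. Optimal mechanism design for agents with DSL strategies: the case of Sybil attacks in combinatorial auctions. *TARK*, 2023. arXiv:2210.15181.

[9] A. Iwasaki, V. Conitzer, Y. Omori, Y. Sakurai, T. Todo, M. Guo and M. Yokoo. Worst-case efficiency ratio in false-name-proof combinatorial auction mechanisms. *AAMAS*, 2010.

[10] B. Lehmann, D. Lehmann and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55, 2006.

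[11] M. Yokoo, Y. Sakurai and S. Matsubara. The effect of false-name bids in combinatorial auctions: new fraud in Internet auctions. *Games and Economic Behavior* 46, 2004.

## A Mixed DSL with Few Identities

Suppose that an attack may contain at most $r$ bids, and define DSL with respect to these attacks. Truthful bidding is still available, so Lemmas 3.1–3.3 hold with the same proofs.

**Theorem A.1.** *With at most $r$ identities per bidder, every mixed DSL profile has expected welfare at least $\mathrm{OPT}/r$. For every $r\ge3$ and $\rho>0$, there is an auction in which every mixed DSL profile has expected welfare at most $\big(\frac1{r-1}+\rho\big)\mathrm{OPT}$.*

*Proof.* Since $\operatorname{piv}(S)\le r$, Lemma 3.3 shows that a mixed DSL action is exact on each set with probability at least $1/r$. Hence $\mathbb E[B(S)]\ge v(S)/r$, and the first statement follows as in Theorem 4.1.

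For the second, use the valuation of Section 4 with $s=r$, with $r-2$ gadgets having $(\sigma_g,n_g)=(r-1,r)$, and with $|T|=\kappa$. Then $\lambda=r/(r-1)$ and (2) holds. The reference attacks use $r$ identities each, so Claims 4.3–4.6 apply.

There are $r-1$ key sets, and by Claim 4.4 each has $\mathbb E[\operatorname{piv}]\ge r/(r-1)$. By Claim 4.5(2), the sum of their pivot counts is at most $r$. It equals $r$ only if one key set has $r$ pivotal identities. So almost surely exactly one key set has $r$ pivotal identities and the others have none. Each key set plays this role with probability $1/(r-1)$.

If that set is $T$, then $\tau=\kappa$ and $B(X)=F$, so $\varphi=\kappa$. If it is a gadget, then $B(X)\le f(r-1)$ by Claim 4.5(1), so $\varphi\le r+2r/\rho$. For $\kappa\ge3r/\rho^2$ we get

$$\mathbb E[\varphi]\le\kappa\Big(\frac1{r-1}+\rho\Big).$$

Apply Claim 4.6 and rescale $\rho$. ∎
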